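# A Sharp Robustness–Efficiency Frontier for Monitored Gaussian A/B Tests Using State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A/B tests are often read after every period while the arm means drift. A state-space model of the drift lowers the asymptotic variance for the running treatment effect from $V_N$, that of the difference in means under Neyman allocation, to $V_S$, that of the Kalman smoother under its best allocation. If the model is wrong, however, the smoother can be inconsistent. We determine how much of the improvement survives a guarantee that assumes nothing about the drift.

The setting has two arms, a constant batch size, and Gaussian noise with known variances. The working model is a stable, nondegenerate Gaussian autoregression with known long-run mean. We require that, on every mean path, the mean squared error summed over $T$ periods exceed that of the Neyman difference in means by at most $\delta\in[0,1]$. Over all response-adaptive designs and estimators, the largest cumulative saving under the working model is then

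$$(V_N-V_S)\log(1+\delta T)+O(1),$$

uniformly in $\delta$ and $T$. For each $\delta>0$, one procedure attains this frontier at all horizons and has asymptotic variance $V_S$, using only an upper bound on the model's long-run covariance. At $\delta=0$ no saving is possible. Full efficiency is also impossible if the protection is required period by period, or with polynomially increasing weights.

## 1 INTRODUCTION

The outcomes of an online experiment move with the calendar, the user population, and the age of the feature being tested. Shao, Wei and Wang (2026) propose to exploit this movement. They model the arm means as autoregressions, estimate the running average treatment effect with a Kalman smoother, and adjust the Neyman allocation accordingly. At their simulation parameters, the asymptotic variance falls by a factor of 4.5.

This reduction depends on the model. Shao et al. suggest that mild misspecification affects only efficiency, but an arbitrarily small error in the long-run mean can make the smoother inconsistent (Example 2). They also recommend inspecting early data before switching to the model-based design. We ask how well any such workflow can perform. Can an experimenter obtain the smoother's precision when the model holds, and lose almost nothing to the difference in means however the arm means move?

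**Remark.** We measure loss by the squared errors of all the estimates reported during the experiment, as suits continuous monitoring. This choice matters: Proposition 5.2 shows that the two goals are incompatible if the protection must hold at each period separately.

One line of related work studies efficient allocation. Armstrong (2022) gives efficiency bounds over adaptive designs, and we borrow his use of a direction in which the Fisher information does not depend on the allocation. Dai et al. (2023) and Chen et al. (2025) compete with the Neyman allocation on deterministic outcome sequences, using unbiased estimators. Wu et al. (2025) treat nonstationary A/B tests in continuous time, and Rosenman and Hunter (2026) adapt multi-arm designs to shrinkage estimators. These papers evaluate a final estimate.

A second line trades worst-case risk against risk under a trusted model (Hodges and Lehmann, 1952; Efron and Morris, 1971; Bickel, 1983; Armstrong et al., 2023). Our criterion is a sequential version of theirs. With one estimate of a normal mean, a fixed relative gain has a fixed relative price. We show that under monitoring the total price can be arbitrarily small.

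Closest in spirit is the work on cumulative risk. Barron and Hengartner (1998) use it to study superefficiency, and van Erven et al. (2012) use it to avoid the fixed-sample conflict in model selection found by Yang (2005). In online learning, constant regret to a baseline is compatible with low regret to other experts (Even-Dar et al., 2008; Koolen, 2013). Our rule of staking only accumulated gains comes from that literature (see also Orabona and Pál, 2016).

Those online learners observe their losses. Here the target is never observed, it may move arbitrarily, and the allocation affects all later estimates. Moon and Weissman (2009) filter an unobserved deterministic signal using unbiased loss estimates, but their logarithmic regret is as large as the entire risk in our problem. To our knowledge, the frontier below is new.

**Contributions.** All results assume Gaussian noise with known variances, and efficiency refers to a stable Gaussian working model with known long-run mean. First, we construct a procedure whose cumulative excess risk is at most $\delta$ on every path and at every horizon, and whose asymptotic variance under the model is $V_S$. Second, we prove a lower bound over all adaptive designs and estimators, which matches its cumulative risk up to an additive constant. Third, given a bound on the first period's effect, we obtain strict cumulative dominance over the difference in means without a model for the drift. Fourth, we show that neither the cumulative criterion nor the known long-run mean can be dropped.

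## 2 NOTATION, PROBLEM STATEMENT, AND ASSUMPTIONS

In period $t=1,2,\dots$, a batch of $n$ units arrives and a fraction $\pi_t$ is treated. As in Shao et al. (2026), $\pi_t$ is a continuous variable. Let $\mu_t=(\mu_t(1),\mu_t(0))^\top$ be the arm means and $Y_t$ the vector of sample means. Put $e=(1,-1)^\top$ and

$$R(\pi)=\operatorname{diag}\Big(\frac{\sigma_1^2}{n\pi},\frac{\sigma_0^2}{n(1-\pi)}\Big),\qquad X_t=\sum_{s\le t}Y_s,\quad M_t=\sum_{s\le t}\mu_s,\quad N_t=X_t-M_t .$$

The Neyman allocation is $\pi^N=\sigma_1/(\sigma_0+\sigma_1)$. It minimizes $e^\top R(\pi)e$, with value $V_N=(\sigma_0+\sigma_1)^2/n$.

**Target estimand.** At time $t$ the target is $\bar\tau_t=e^\top M_t/t$.

**Assumption 2.1** (Sampling noise)**.** $Y_t=\mu_t+R(\pi_t)^{1/2}\xi_t$, where the $\xi_t$ are i.i.d. $\mathcal N(0,I_2)$ and independent of the path $\mu=(\mu_t)$. The values $\sigma_0,\sigma_1>0$ are known.

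**Assumption 2.2** (Adaptive allocation)**.** A *procedure* chooses $\pi_t\in[\varepsilon,1-\varepsilon]$ from $Y_1,\dots,Y_{t-1}$ and reports $\hat\tau_t$ from $Y_1,\dots,Y_t$. It may use an independent random seed. Here $\varepsilon>0$ and $\pi^N\in[\varepsilon,1-\varepsilon]$.

We write $\mathbb E_\mu$ for expectation along a fixed path, which is arbitrary. The next assumption is used only to measure efficiency.

**Assumption 2.3** (Working model)**.** Under $\mathbb P_0$,

$$\mu_t=\sum_{i=1}^LF_i\mu_{t-i}+\eta_t,\qquad \eta_t\ \text{i.i.d. }\mathcal N(0,Q),\quad Q\succ0,$$

with fixed initial values and $\det(I-\sum_iF_iz^i)\ne0$ for $|z|\le1$. With $\Gamma=I-\sum_iF_i$, the long-run covariance $S=\Gamma^{-1}Q\Gamma^{-\top}$ satisfies $S\preceq\bar sI$ for a known $\bar s$.

The long-run mean is zero, as in Shao et al. (2026). Any other known value can be subtracted. For $b\in\mathbb R^2$ and $S\succeq0$, define

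$$H(\pi,b;S)=(e-b)^\top R(\pi)(e-b)+b^\top Sb,\qquad V^*(S)=\min_{\pi,b}H(\pi,b;S).\tag{1}$$

Extrema over $\pi$ are always over $[\varepsilon,1-\varepsilon]$. The function $H$ is jointly convex in $(\pi,b)$, because $x^2/y$ is convex for $y>0$. For $S\succ0$, completing the square gives

$$V(\pi;S):=\min_bH(\pi,b;S)=e^\top\{S^{-1}+R(\pi)^{-1}\}^{-1}e<e^\top R(\pi)e.\tag{2}$$

Set $V_S=V^*(S)$ and $\Delta=V_N-V_S>0$.

**Example 1: Independent AR(1) arms.** Here $S$ is diagonal with entries $q_d/(1-\beta_d)^2$, and (2) is the smoother variance in Theorem 4.4 of Shao et al. (2026). Their simulation has $n=30$, $\beta_d=0.7$, $(q_1,q_0)=(0.015,0.01)$ and $(\sigma_1^2,\sigma_0^2)=(16,1)$. This gives $V_N=5/6$ and $V_S=5/27$, the latter at $\pi=0.4$.

**Example 2: A misspecified level.** For one arm of Example 1, the prior precision matrix of the states is tridiagonal, with interior row sums $(1-\beta_d)^2/q_d$. Let $r_d$ be the corresponding diagonal entry of $R(0.4)$. Summing the smoother's normal equations shows that its time average equals, up to boundary terms, the sample mean times $q_d/\{q_d+r_d(1-\beta_d)^2\}$. These factors are $1/9$ and $2/3$. If both arm means actually equal a constant $\nu$, the effect is zero but the estimate converges to $-5\nu/9$.

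**Problem statement.** Define the excess risk at time $t$, the worst-case cumulative excess, and the cumulative gain under the model:

$$\rho_t(\mu)=\mathbb E_\mu(\hat\tau_t-\bar\tau_t)^2-\frac{V_N}t,\qquad \mathcal E_T=\sup_\mu\sum_{t\le T}\rho_t(\mu),\qquad \mathcal G_T=-\sum_{t\le T}\mathbb E_0\rho_t(\mu).$$

We seek the frontier

$$\mathcal G_T^*(\delta)=\sup\{\mathcal G_T:\ \mathcal E_T\le\delta\}.$$

The procedures in this supremum may know $T$ and all parameters of $\mathbb P_0$.

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_p$ for $L^p$ norms. Positive constants $c,C,C_p$ may depend on $(n,\sigma_0,\sigma_1,\varepsilon,\bar s)$ and $\mathbb P_0$. They never depend on $\delta$, on time, or on the path.

## 3 ESTIMATORS

### 3.1 Naive and Shrinkage Estimators

The naive estimator is $\hat\tau_t^{\rm Naive}=e^\top X_t/t$. Under Neyman allocation it has $\rho_t\equiv0$.

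The shrinkage estimator $(e-b)^\top X_t/t$ has asymptotic variance $H(\pi,b;S)$ under $\mathbb P_0$ and a constant allocation $\pi$. A suitable pair $(\pi,b)$ therefore matches the smoother. Trying such a pair for one doubling of time risks a loss of constant order, which a small budget $\delta$ cannot cover. The next estimator first builds a reserve.

### 3.2 The Transport Estimator

Fix $\delta\in(0,1]$. Let $J\ge1$ be the smallest integer with $2^J\ge1/\delta$, and put $t_0=2^{J+1}-1$. Then $1/\delta\le t_0\le4/\delta$.

**Definition 3.1** (Transport estimator)**.** Use $\pi_t=\pi^N$ for $t\le t_0$. Let $x_j=\hat\tau^{\rm Naive}_{2^j}$, $h_0=\delta^{-1/2}$ and $m_0=\delta^{1/2}$. For $1\le j\le J$, let $h_j=2^{-j/2}$ and

$$\frac1{m_j}=\frac1{m_{j-1}}+\frac{10\cdot2^j}{V_N^2}\cdot\frac{(x_j-x_{j-1})^2+(h_j-h_{j-1})^2}{h_{j-1}}.\tag{3}$$

Put $\phi_j=\arctan(x_j/h_j)$. Report the naive estimate at $t=1$. For $2^j\le t<2^{j+1}$ with $1\le j\le J$, report

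$$\hat\tau_t=\hat\tau_t^{\rm Naive}+g_t,\qquad g_t=-\frac{t\,m_j}{2^{j+1}V_N}(\phi_j-\phi_{j-1}).$$

The *reserve* is $B_j=m_jh_j/(h_j^2+x_j^2)>0$. Note that $B_0\le\delta$.

**Proposition 3.2** (Reserve inequality)**.** *Under Assumptions 2.1–2.2, for every path, every $1\le j\le J$ and every $2^j\le t<2^{j+1}$,*

$$\rho_t(\mu)\le2^{-j}\,\mathbb E_\mu(B_{j-1}-B_j).$$

*Consequently $\mathcal E_T\le\delta$ for $T\le t_0$, and $\sum_{t\le t_0}\rho_t(\mu)\le\delta-\mathbb E_\mu B_J$.*

*Proof.* The variables $e^\top Y_s$ are independent Gaussians with variance $V_N$. Their mean $\hat\tau_t^{\rm Naive}$ is independent of the residuals $e^\top Y_s-\hat\tau^{\rm Naive}_t$, $s\le t$. Condition on these residuals, and let a prime denote differentiation in the mean. Then $x_i'=1$, $m_i'=0$ and $m_i\phi_i'=B_i$ for $i\le j$. Gaussian integration by parts (Stein, 1981) gives

$$\rho_t(\mu)=\mathbb E_\mu\Big[g_t^2+\frac{2V_N}tg_t'\Big]=\mathbb E_\mu\big[g_t^2-2^{-j}m_j(\phi_j'-\phi_{j-1}')\big].\tag{4}$$

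Let $z_i=(h_i,x_i)$. The angle between $z_{j-1}$ and $z_j$ is $|\phi_j-\phi_{j-1}|$. The chord between the corresponding unit vectors has length at most $2|z_j-z_{j-1}|/|z_{j-1}|$, and the angle is at most $\sqrt{10}/2$ times that length. Since $\phi'_{j-1}=h_{j-1}/|z_{j-1}|^2$ and $m_j\le m_{j-1}$, equation (3) yields

$$g_t^2\le\frac{10m_j^2|z_j-z_{j-1}|^2}{V_N^2|z_{j-1}|^2}=2^{-j}m_j^2\Big(\frac1{m_j}-\frac1{m_{j-1}}\Big)\phi_{j-1}'\le2^{-j}(m_{j-1}-m_j)\phi_{j-1}'.$$

Substitution in (4) proves the first claim. Block $j$ has $2^j$ periods, so the bounds telescope. For $T$ in block $j$, the sum up to $T$ is at most $\delta$ minus a convex combination of $\mathbb E_\mu B_{j-1}$ and $\mathbb E_\mu B_j$. □

**Remark.** As a function of a common shift of the data, $B_j$ is a Cauchy-shaped bump with width $h_j$ and mass proportional to $m_j$. The derivative term in (4) moves this mass and the squared term consumes some of it. Under the model, mass of order $\sqrt\delta$ survives while the width shrinks to $t^{-1/2}$. The reserve therefore grows like $\sqrt{\delta t}$ and has constant order at time $t_0$.

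## 4 STUDY DESIGN AND RISK GUARANTEES

### 4.1 Allocation Strategy

After time $t_0$, a trust level $\lambda_k$ moves both the allocation and the estimator toward their model-based versions. Let $\gamma=\{V_N-V^*(\bar sI)\}/3>0$. Given tuning constants $\alpha\in(0,1]$ and $K>0$, set

$$\ell_k=(1+\alpha)^k,\qquad t_{k+1}=\lceil t_k\exp(\ell_k)\rceil,\qquad\lambda_0=\min(1,B_J/K).$$

Epoch $k\ge0$ consists of the periods $t_k<t\le t_{k+1}$.

**Definition 4.1** (Protected design)**.** Follow Definition 3.1 until $t_0$. In epoch $k$, proceed as follows.

1. *(Fit)* Let $a=\lfloor\sqrt{t_k}\rfloor$ and $U_i=X_{ia}-X_{(i-1)a}$. Let $\hat S_k$ be the Frobenius projection of
$$a^{-2}\Big\{\sum_{i\le a}U_iU_i^\top-\sum_{s\le a^2}R(\pi_s)\Big\}$$
onto $\{S':0\preceq S'\preceq\bar sI\}$. Let $(\hat\pi_k,\hat b_k)$ minimize $H(\cdot,\cdot;\hat S_k)$, taking the smallest $\pi$ in a tie.

2. *(Allocate)* Use $\pi_t=\bar\pi_k:=\lambda_k\hat\pi_k+(1-\lambda_k)\pi^N$, and write $R_k=R(\bar\pi_k)$.

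3. *(Report)* Put $u_t=\hat b_k^\top X_t$ and $\theta_k=\ell_k\{\hat b_k^\top(\hat S_k+R_k)\hat b_k+\gamma\}$. Report
$$\hat\tau_t=\hat\tau_t^{\rm Naive}-\lambda_k\frac{u_t}t\,\mathbf 1\Big\{\sum_{t_k<s\le t}\frac{u_s^2}{s^2}\le\theta_k\Big\}.$$

4. *(Update)* The epoch *passes* if this indicator equals one at $t_{k+1}$. Set $\lambda_{k+1}=\min\{1,(1+\alpha)\lambda_k\}$ if it passes, and $\lambda_{k+1}=\lambda_k/4$ if it fails.

The procedure does not use $T$, $L$, the $F_i$, or $Q$.

### 4.2 Protection and Efficiency

**Theorem 4.2** (Guarantees of the protected design)**.** *Suppose Assumptions 2.1–2.2 hold. There are $\alpha$ and $K$, depending only on $(n,\sigma_0,\sigma_1,\varepsilon,\bar s)$, such that the following hold for every $\delta\in(0,1]$.*

*(i) $\mathcal E_T\le\delta$ for every $T$.*

*(ii) Under any model satisfying Assumption 2.3, for every $t$,*

$$\big|t\,\mathbb E_0(\hat\tau_t-\bar\tau_t)^2-V_S\big|\le\frac C{\log^2(2+\delta t)}.$$

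*(iii) Under the same model, $\mathcal G_T\ge\Delta\log(1+\delta T)-C$ for every $T$. Also $\mathcal G_T\ge c\sqrt{\delta T}-\delta$ for $4\le T\le1/\delta$.*

*Proof sketch.* On any path, up to noise terms, a passed epoch saves a multiple of $\lambda_k\ell_k$ and a failed epoch costs at most a multiple of it. The update rule makes these amounts telescope, and $B_J$ pays for the remainder. Under the model, only finitely many epochs fail. Full proofs are in Appendices B.1 and B.2. □

### 4.3 The Efficiency Frontier

**Theorem 4.3** (Lower bound and frontier)**.** *Under Assumptions 2.1–2.3, let $\delta\in[0,1]$ and $T\ge1$. Every procedure with $\mathcal E_T\le\delta$ satisfies*

$$\mathcal G_T\le\min\big\{C\sqrt{\delta T},\ \Delta\log(1+\delta T)+C\big\},$$

*where $C$ does not depend on the procedure. Hence*

$$\big|\mathcal G_T^*(\delta)-(V_N-V_S)\log(1+\delta T)\big|\le C.\tag{5}$$

*Proof sketch.* Give the working model a random level with variance of order $1/\delta$, and mix this law with $\mathbb P_0$ in the proportion $1:\delta$. Before time $1/\delta$, the small component adds too little Fisher information to permit more than a constant gain. After that time, the gain at period $t$ is at most $\Delta/t+C/t^2$. The full proof is in Appendix B.3. □

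**Remark** (Limiting behavior)**.**

- If $\delta=0$, no design or estimator gains anything.
- If $\delta=T^{-a}$ with $0<a<1$, the attainable fraction of the smoother's cumulative gain tends to $1-a$.
- If $\delta>0$ is fixed, the cumulative risk under the model can be $V_S\log T+O(1)$. The guarantee delays the gain until time of order $1/\delta$.

## 5 EXTENSIONS AND DISCUSSIONS

### 5.1 Dominance Without Correct Specification

Shao et al. (2026) prove that the smoother dominates the naive estimator under their model. For cumulative risk, one prior bound removes the need for that model.

**Corollary 5.1.** *Suppose Assumptions 2.1–2.2 hold and $|\bar\tau_1|\le\tau_{\max}$ for a known $\tau_{\max}$. Some procedure has $\sum_{t\le T}\rho_t(\mu)<0$ for every $T$ and every such path. The same procedure has $t\,\mathbb E_0(\hat\tau_t-\bar\tau_t)^2\to V_S$ under every model satisfying Assumption 2.3.*

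*Proof.* Clip the first report to $[-\tau_{\max},\tau_{\max}]$. The reduction in risk is positive and continuous in $\bar\tau_1$ on this interval, so it is at least some $\delta_0>0$. Make all later reports by the protected design with $\delta=\min(1,\delta_0/2)$, and apply Theorem 4.2. □

A loose bound makes $\delta_0$ very small, so the efficiency then arrives late.

### 5.2 Other Monitoring Criteria

Summation by parts extends Theorem 4.2(i) to $\sum_{t\le T}w_t\rho_t(\mu)\le w_1\delta$ for all nonincreasing weights $w_t\ge0$. No positive power of $t$ can be used as a weight.

**Proposition 5.2.** *Under Assumptions 2.1–2.3, let a procedure satisfy $t\,\mathbb E_0(\hat\tau_t-\bar\tau_t)^2\to V_S$. Then, for every $a>0$, as $T\to\infty$,*

$$\sup_\mu T\,\mathbb E_\mu(\hat\tau_T-\bar\tau_T)^2\to\infty,\qquad\sup_\mu T^{-a}\sum_{t\le T}t^a\,\mathbb E_\mu(\hat\tau_t-\bar\tau_t)^2\to\infty.$$

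Both quantities stay bounded for the Neyman difference in means. The first divergence is the familiar behavior of Hodges' estimator, here shown for all adaptive designs.

### 5.3 Unknown Long-Run Mean

For $\nu\in\mathbb R^2$, let $\mathcal G_T(\nu)$ be the gain when $\nu$ is added to every state drawn from $\mathbb P_0$. The next statement is an analogue of Le Cam's (1953) theorem on superefficiency.

**Proposition 5.3.** *Under Assumptions 2.1–2.3, any procedure with $\sup_T\mathcal E_T<\infty$ has $\liminf_T\mathcal G_T(\nu)<\infty$ for Lebesgue almost every $\nu$.*

A logarithmic gain therefore requires a correct guess of the level. Theorem 4.2 limits the cost of a wrong guess to $\delta$. Both propositions are proved in Appendix B.4.

## 6 CONCLUSION

In Gaussian experiments with known variances, the asymptotic precision of the state-space design is compatible with an arbitrarily small cumulative loss on every mean path. Equation (5) gives the best possible trade-off up to an additive constant.

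The guarantees concern expected squared error and do not provide confidence intervals. We have not optimized the constants or run simulations, and the constants may be large. Unknown variances, non-Gaussian noise, and variable traffic remain open.

# Supplementary Materials

## A USEFUL LEMMAS

We use two classical inequalities.

- **Burkholder** (Hall and Heyde, 1980). Martingale differences satisfy $\|\sum_id_i\|_p\le C_p(\sum_i\|d_i\|_p^2)^{1/2}$ for $p\ge2$.
- **Hardy.** Real sequences satisfy $\sum_t(t^{-1}\sum_{s\le t}a_s)^2\le4\sum_sa_s^2$.

For $v\in\mathbb R^2$, let $\partial_v$ denote differentiation in $(\mu_1,\dots,\mu_t)$ along $(v,\dots,v)$, and put

$$A(v)=2e^\top v-\max_\pi v^\top R(\pi)^{-1}v.$$

**Lemma A.1** (van Trees inequality; cf. Gill and Levit, 1995)**.** *Let $(\mu_1,\dots,\mu_t)$ have a density $f$ that is a finite mixture of nondegenerate Gaussians. Put*

$$I(f,v)=\mathbb E(\partial_v\log f)^2,\qquad\Psi_t=\partial_v\log f+\sum_{s\le t}v^\top R(\pi_s)^{-1}(Y_s-\mu_s).$$

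*Every procedure satisfies*

$$\mathbb E(\hat\tau_t-\bar\tau_t)^2\ge\frac{A(v)}t-\frac{I(f,v)}{t^2}+\mathbb E\Big(\hat\tau_t-\bar\tau_t-\frac{\Psi_t}t\Big)^2.$$

*Proof.* We may assume that the left side is finite. Given the seed and the observations, the allocations do not depend on $\mu$. Hence $\Psi_t$ is $\partial_v$ of the log joint density of states and observations. Integration by parts in $\mu$ gives $\mathbb E[(\hat\tau_t-\bar\tau_t)\Psi_t]=e^\top v$.

Given $\mu$, the sum in $\Psi_t$ is a martingale. Therefore $\mathbb E\Psi_t^2\le I(f,v)+t\max_\pi v^\top R(\pi)^{-1}v$. Expanding the last square in the statement finishes the proof. □

**Lemma A.2** (Noise within an epoch)**.** *Let $t'<t''$ be positive integers, and let $\ell\ge1$ satisfy $\ell\le\log(t''/t')\le\ell+1$. Let $W_t=w+\sum_{t'<s\le t}\zeta_s$, with $w\in\mathbb R^2$ fixed and $\zeta_s$ i.i.d. $\mathcal N(0,\Sigma)$. Put $\omega=1+|w|/\sqrt{t'}$. For any fixed real sequence $(f_t)$, with sums over $t'<t\le t''$,*

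$$\Big\|\sum\frac{W_tW_t^\top}{t^2}-\ell\Sigma\Big\|_p\le C_p\omega^2\sqrt\ell,\qquad\Big\|\sum\frac{f_tW_t}{t^2}\Big\|_p\le C_p\omega\Big(\sum\frac{f_t^2}{t^2}\Big)^{1/2}.$$

*The constants depend only on $p$ and an upper bound on $|\Sigma|$.*

*Proof.* By projection and polarization, it suffices to treat scalar $W_t$ with increment variance $\sigma^2$. The vector $(W_t/t)$ equals $(w/t)+\sigma\mathsf Az$. Here $z$ is standard Gaussian and $\mathsf A_{ts}=t^{-1}\mathbf 1\{s\le t\}$ for $t'<s,t\le t''$.

Hardy's inequality gives $|\mathsf A|\le2$. The trace of $\mathsf A^\top\mathsf A$ is $\sum(t-t')/t^2$, which is within 2 of $\ell$. The squared eigenvalues of $\mathsf A^\top\mathsf A$ therefore sum to at most $C\ell$. Diagonalizing and applying Burkholder's inequality gives $\||\mathsf Az|^2-\ell\|_p\le C_p\sqrt\ell$.

The inner product of $\mathsf Az$ with $(f_t/t)$ is a centered Gaussian with variance at most $4\sum f_t^2/t^2$. Finally, the vector $(w/t)$ has norm at most $|w|/\sqrt{t'}$, so Cauchy–Schwarz bounds the terms containing $w$. □

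## B DETAILED PROOFS

For real sequences, write $\langle f,g\rangle_k=\sum_{t_k<t\le t_{k+1}}f_tg_t/t^2$ and $|f|_k^2=\langle f,f\rangle_k$. The definitions give

$$\ell_k\le\log(t_{k+1}/t_k)\le\ell_k+1,\qquad t_k\ge\exp(\ell_k/2).\tag{6}$$

Since $H(\hat\pi_k,\hat b_k;\hat S_k)\le V_N$, we also have $|\hat b_k|\le C$ and $\theta_k\le C\ell_k$.

### B.1 Proof of Theorem 4.2(i)

Fix a path. By Proposition 3.2, it suffices to show that

$$\sum_{t_0<t\le T}\rho_t(\mu)\le\mathbb E_\mu B_J\qquad\text{for }T>t_0.\tag{7}$$

Let $k_T$ be the epoch containing $T$, and let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. The constants in Steps 1–4 depend only on $(n,\sigma_0,\sigma_1,\varepsilon,\bar s)$. In particular, they do not depend on $\alpha$ or $K$.

**Step 1: Epoch costs.** Let $\tilde u_t$ be $u_t$ times the indicator in Definition 4.1, set to zero for $t>T$. For $t\le T$ in epoch $k$,

$$t(\hat\tau_t-\bar\tau_t)=e^\top N_t-\lambda_k\tilde u_t.$$

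Put $d_k=e^\top R_ke-V_N$, so that $0\le d_k\le C\lambda_k$. Since $N$ is a martingale, each period $s\le t$ in epoch $k$ contributes $\mathbb E_\mu d_k$ to $\mathbb E_\mu(e^\top N_t)^2-tV_N$. We have $\sum_{t\ge s}t^{-2}\le s^{-1}+s^{-2}$, and these bounds sum to at most $\ell_k+2$ over the epoch. Therefore

$$\sum_{t_0<t\le T}\rho_t(\mu)\le\mathbb E_\mu\sum_{k\le k_T}c_k,\qquad c_k=d_k(\ell_k+2)+\lambda_k^2|\tilde u|_k^2-2\lambda_k\langle e^\top N,\tilde u\rangle_k.\tag{8}$$

**Step 2: Pathwise bounds.** With $0/0=0$, define

$$Z_k=1+\ell_k^{-1/2}\Big|\sum_{t_k<t\le t_{k+1}}\frac{N_tN_t^\top}{t^2}-\ell_kR_k\Big|+\frac{|\langle e^\top N,\hat b_k^\top M\rangle_k|}{|\hat b_k^\top M|_k}.$$

Both $|e^\top N|_k$ and $|\hat b_k^\top N|_k$ are at most $C(\sqrt{\ell_k}+Z_k)$. The truncation ensures $|\tilde u|_k^2\le\theta_k$. Hence every epoch satisfies

$$c_k\le C\lambda_k(\ell_k+Z_k^2).\tag{9}$$

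Now suppose that $k<k_T$ and epoch $k$ passes. Then $\tilde u=\hat b_k^\top(M+N)$ throughout the epoch. The triangle inequality gives $|\hat b_k^\top M|_k\le C(\sqrt{\ell_k}+Z_k)$, and so

$$\langle e^\top N,\tilde u\rangle_k\ge\ell_ke^\top R_k\hat b_k-CZ_k(\sqrt{\ell_k}+Z_k).$$

Substituting this and $|\tilde u|_k^2\le\theta_k$ in (8) gives

$$c_k\le\ell_k\big\{H(\bar\pi_k,\lambda_k\hat b_k;\hat S_k)-V_N+\lambda_k^2\gamma\big\}+C\lambda_kZ_k(\sqrt{\ell_k}+Z_k).$$

The point $(\bar\pi_k,\lambda_k\hat b_k)$ is a convex combination of $(\pi^N,0)$ and $(\hat\pi_k,\hat b_k)$. At these two points, $H(\cdot,\cdot;\hat S_k)$ equals $V_N$ and $V^*(\hat S_k)\le V_N-3\gamma$. By convexity, the braces are at most $-2\gamma\lambda_k$.

For $y\ge0$ and any $\iota>0$, we have $y+y^2\le\iota+C_\iota y^6$. Apply this with $y=Z_k/\sqrt{\ell_k}$, both here and in (9). There is then a constant $C_1$ such that

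$$c_k\le C_1\lambda_k\frac{Z_k^6}{\ell_k^2}+\begin{cases}-\gamma\lambda_k\ell_k&\text{if }k<k_T\text{ and epoch }k\text{ passes},\\ C_1\lambda_k\ell_k&\text{otherwise.}\end{cases}\tag{10}$$

**Step 3: Telescoping.** Choose $\alpha=\min\{1,\gamma/(6C_1)\}$ and put $\Phi_k=2C_1\lambda_k\ell_k$. After a pass, $\Phi_{k+1}-\Phi_k\le3\alpha\Phi_k\le\gamma\lambda_k\ell_k$. After a failure, $\Phi_{k+1}\le\Phi_k/2$.

The last term of (10) is thus at most $\Phi_k-\Phi_{k+1}$ for $k<k_T$, and at most $\Phi_k$ for $k=k_T$. Since $\lambda_k\le\lambda_0\ell_k$ and $\lambda_0\le B_J/K$,

$$\sum_{k\le k_T}c_k\le\frac{C_1B_J}K\Big(2+\sum_{k\ge0}\frac{Z_k^6}{\ell_k}\Big).\tag{11}$$

**Step 4: Dependence between reserve and noise.** We claim that

$$\mathbb E_\mu[B_JZ_k^6]\le C\,\mathbb E_\mu B_J.\tag{12}$$

Given $\mathcal F_{t_k}$, the matrix $R_k$ and the sequence $\hat b_k^\top M$ are fixed. Lemma A.2 gives

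$$\mathbb E_\mu[Z_k^6\mid\mathcal F_{t_k}]\le C(1+|N_{t_k}|^2/t_k)^6.$$

Put $y=2^{-J/2}N_{2^J}\sim\mathcal N(0,R(\pi^N))$. Applying Burkholder's inequality conditionally gives $\mathbb E_\mu[Z_k^6\mid\mathcal F_{2^J}]\le C(1+|y|^2)^6$.

The variable $m_J$ is a function of the differences $x_j-x_{j-1}$, $j\le J$. These are jointly Gaussian with $y$ and uncorrelated with it, so $m_J$ is independent of $y$. With the deterministic number $a=\bar\tau_{2^J}/h_J$,

$$B_J=\frac{m_J}{h_J}\cdot\frac1{1+(a+e^\top y)^2}.$$

For any real $w$, both the ratio of $1+(a+w)^2$ to $1+a^2$ and its reciprocal are at most $2(1+w^2)$. Hence, uniformly in $a$,

$$\mathbb E\frac{(1+|y|^2)^6}{1+(a+e^\top y)^2}\le\frac C{1+a^2}\le C'\,\mathbb E\frac1{1+(a+e^\top y)^2}.$$

This proves (12).

**Step 5: Choice of $K$.** We have $\sum_k\ell_k^{-1}\le2/\alpha$. By (8), (11) and (12), the left side of (7) is at most $C_1(2+2C/\alpha)K^{-1}\mathbb E_\mu B_J$, with $C$ from (12). Take $K=C_1(2+2C/\alpha)$. □

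### B.2 Proof of Theorem 4.2(ii) and (iii)

All norms and probabilities in this subsection are under $\mathbb P_0$.

**Step 1: Martingale approximation.** Summing the state recursion gives the Beveridge–Nelson decomposition $M_t=\Gamma^{-1}\sum_{s\le t}\eta_s+r_t$. The remainder $r_t$ is a linear combination, with bounded coefficients, of at most $2L$ initial and final states. Stability gives $\sup_t\|r_t\|_p\le C_p$.

Thus $X_t=W_t+r_t$, where $W_t=N_t+\Gamma^{-1}\sum_{s\le t}\eta_s$. In the filtration generated by $(\eta_s,\xi_s)$, the increments of $W$ are conditionally $\mathcal N(0,S+R(\pi_t))$. In particular, $\|W_t\|_p+\|X_t\|_p\le C_p\sqrt t$.

**Step 2: The reserve.** Step 1 gives $\|x_j\|_p\le C_p2^{-j/2}$. The increment in (3) has $L^p$ norm at most $C_p\delta^{-1/2}$ for $j=1$, and at most $C_p2^{j/2}$ for $j\ge2$. Since $2^J\le2/\delta$, we obtain $\|1/m_j\|_p\le C_p\delta^{-1/2}$. Hölder's inequality then gives

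$$\|1/B_j\|_p\le C_p(\delta2^j)^{-1/2},\qquad1\le j\le J.\tag{13}$$

In particular, $\|1/\lambda_0\|_p\le C_p$ uniformly in $\delta$.

**Step 3: The fitted parameters.** In the definition of $\hat S_k$, replace $U_i$ by $\tilde U_i=W_{ia}-W_{(i-1)a}$. This changes the unprojected matrix by $O(a^{-1/2})$ in $L^p$. The matrices

$$\tilde U_i\tilde U_i^\top-\sum_{(i-1)a<s\le ia}\{S+R(\pi_s)\}$$

are martingale differences with $L^p$ norm $O(a)$. Projection does not increase the Frobenius distance to $S$. Burkholder's inequality therefore gives

$$\|\hat S_k-S\|_p\le C_pt_k^{-1/4}.\tag{14}$$

Let $G=\{S^{-1}+R(\pi)^{-1}\}^{-1}$, and let $D=\frac d{d\pi}R(\pi)^{-1}$, a constant invertible matrix. Then $V''(\pi;S)=2(DGe)^\top G(DGe)\ge c$ on $[\varepsilon,1-\varepsilon]$. Moreover,

$$H(\pi,b;S)=V(\pi;S)+\{b-b(\pi)\}^\top\{S+R(\pi)\}\{b-b(\pi)\},$$

where $b(\pi)=\{S+R(\pi)\}^{-1}R(\pi)e$ is Lipschitz. So $H(\cdot,\cdot;S)$ has a unique minimizer $(\pi^S,b^S)$, and

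$$c\big(|\hat\pi_k-\pi^S|^2+|\hat b_k-b^S|^2\big)\le H(\hat\pi_k,\hat b_k;S)-V_S\le C|\hat S_k-S|.\tag{15}$$

The last inequality uses the optimality of $(\hat\pi_k,\hat b_k)$ for $\hat S_k$.

**Step 4: Failures are rare.** Apply Lemma A.2 to $W$, conditionally at time $t_k$. By Minkowski's inequality, $|\hat b_k^\top r|_k$ has bounded moments of every order. Together with (14) and (6), this gives

$$\big\||u|_k^2-\ell_k\hat b_k^\top(\hat S_k+R_k)\hat b_k\big\|_p\le C_p\sqrt{\ell_k}.$$

Epoch $k$ fails only if this difference exceeds $\gamma\ell_k$. Its failure probability is therefore at most $C_p\ell_k^{-p/2}$ for every $p$.

Let $\kappa$ be one plus the index of the last failed epoch, with $\kappa=0$ if none fails. Since $\ell_k$ grows geometrically, $\kappa$ is finite and $8^\kappa$ has moments of every order. By Step 2, so does $\Xi=8^\kappa/\lambda_0$, uniformly in $\delta$. For $k\ge\kappa$,

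$$\lambda_k\ge\min\{1,\lambda_04^{-\kappa}(1+\alpha)^{k-\kappa}\}\ge\min(1,\ell_k/\Xi).$$

If $\ell_k\ge\Xi$, then $2^k\ge8^\kappa$ and hence $k\ge\kappa$. In that case $\lambda_k=1$ and epoch $k$ passes. By Markov's inequality, this happens with probability at least $1-C_p\ell_k^{-p}$.

**Step 5: The risk.** For $t$ in epoch $k$, write $t\hat\tau_t=(e-b_t)^\top X_t$, where $b_t$ is $\lambda_k\hat b_k$ times the indicator. Step 4, together with (6), (14) and (15), gives

$$\|b_t-b^S\|_4+\|\pi_t-\pi^S\|_4\le C\ell_k^{-2}.\tag{16}$$

By Hölder's inequality and Step 1, $t(\hat\tau_t-\bar\tau_t)$ is within $C\sqrt t\,\ell_k^{-2}$ in $L^2$ of the martingale

$$\Lambda_t=(e-b^S)^\top N_t-(b^S)^\top\Gamma^{-1}\sum_{s\le t}\eta_s,\qquad\mathbb E_0\Lambda_t^2=\sum_{s\le t}\mathbb E_0H(\pi_s,b^S;S).$$

All the summands are bounded. For $k\ge1$, those in epochs $k-1$ and $k$ equal $V_S+O(\ell_k^{-2})$ by (16), and at most $t\exp(-\ell_k/2)$ periods precede these epochs. Hence

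$$|t\,\mathbb E_0(\hat\tau_t-\bar\tau_t)^2-V_S|\le C\ell_k^{-2}.$$

This also holds for $k=0$, since $\ell_0=1$. By (6) and $\delta t_0\le4$, we have $\log(2+\delta t)\le C\ell_k$. This proves (ii) for $t>t_0$. For $t\le t_0$, we have $|g_t|\le C\sqrt\delta$ and $\delta t\le4$. The scaled risk is then bounded, so (ii) holds there as well.

**Step 6: The gain.** Part (i) gives $\mathcal G_T\ge-\delta$, which suffices for the first claim of (iii) when $T\le t_0$. For $T>t_0$, part (ii) gives

$$\mathcal G_T\ge-\delta+\sum_{t_0<t\le T}\frac\Delta t-C\int_1^\infty\frac{dx}{x\log^2(2+x)}\ge\Delta\log(1+\delta T)-C.$$

If $4\le T\le1/\delta$, then $T$ lies in a block $j$ with $2\le j\le J$. By (13) and Jensen's inequality, both $\mathbb E_0B_{j-1}$ and $\mathbb E_0B_j$ are at least $c\sqrt{\delta T}$. Summing Proposition 3.2 up to $T$ gives the second claim. □

### B.3 Proof of Theorem 4.3

Assume $\delta>0$. The bound at $\delta=0$ follows by letting $\delta\downarrow0$.

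**Step 1: Two directions.** Let $f_0$ be the density of $(\mu_1,\dots,\mu_t)$ under $\mathbb P_0$. Adding $v$ to every state adds $\Gamma v$ to each innovation after the first $L$. So for fixed $v$,

$$I(f_0,v)=t\,v^\top S^{-1}v+O(1).\tag{17}$$

Let $v_N=(\sigma_0+\sigma_1)(\sigma_1,-\sigma_0)^\top/n$. For every $\pi$, we have $e^\top v_N=v_N^\top R(\pi)^{-1}v_N=V_N$. Lemma A.1 gives, for any prior $f$ that it covers,

$$\mathbb E_f\rho_t\ge-I(f,v_N)/t^2.\tag{18}$$

Next, $V(\pi;S)=\max_v\{2e^\top v-v^\top S^{-1}v-v^\top R(\pi)^{-1}v\}$. The braces are affine in $\pi$, and concave and coercive in $v$. The minimax theorem provides $v_S$ with $A(v_S)-v_S^\top S^{-1}v_S=V_S$. Since $V_S>0$, this vector is nonzero. Defining $\Psi_t$ from $f_0$ and $v_S$, Lemma A.1 and (17) give

$$\mathbb E_0(\hat\tau_t-\bar\tau_t)^2\ge\frac{V_S}t-\frac C{t^2}+\mathbb E_0\Big(\hat\tau_t-\bar\tau_t-\frac{\Psi_t}t\Big)^2.\tag{19}$$

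**Step 2: A random level.** Let $\mathbb P_1$ be the law obtained from $\mathbb P_0$ by adding $\zeta v_N$ to every state, where $\zeta\sim\mathcal N(0,1/\delta)$ is independent of the states. Let $f_1$ be its density up to time $t$, and put $I_t=I(f_0,v_N)$, so that $0<I_t\le Ct$.

Write $f_0=\mathcal N(m,\Sigma)$, $\mathbf v=(v_N,\dots,v_N)$ and $z=\mathbf v^\top\Sigma^{-1}(\mu-m)/I_t$. The residual $\mu-m-z\mathbf v$ has the same law under $f_0$ and $f_1$, and is independent of $z$ under both. The variable $z$ is centered Gaussian, with variance $1/I_t$ under $f_0$ and $1/I_t+1/\delta$ under $f_1$. Consequently,

$$I(f_1,v_N)\le\delta,\qquad f_0/f_1\le\sqrt{1+I_t/\delta}\le C\sqrt{t/\delta}.\tag{20}$$

**Step 3: The square-root bound.** The function $U(\mu)=\delta-\sum_{t\le T}\rho_t(\mu)$ is nonnegative by hypothesis. By (18) and (20), $\mathbb E_1U\le\delta+\delta\sum_tt^{-2}\le3\delta$. The density ratio bound at $t=T$ gives

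$$\delta+\mathcal G_T=\mathbb E_0U\le C\sqrt{T/\delta}\;\mathbb E_1U\le C\sqrt{\delta T}.$$

**Step 4: The logarithmic bound.** By Step 3, we may assume $\delta T>1$. Let $t_*=\lfloor1/\delta\rfloor$ and $f=(f_1+\delta f_0)/(1+\delta)$. With $\partial=\partial_{v_N}$, (20) gives

$$(1+\delta)I(f,v_N)=\int\frac{(\partial f_1+\delta\,\partial f_0)^2}{f_1+\delta f_0}\le2I(f_1,v_N)+2\delta^2I_t\sup\frac{f_0}{f_1}\le2\delta+C(\delta t)^{3/2}.$$

Applying (18) to $f$ and summing,

$$\sum_{t\le t_*}(\mathbb E_1\rho_t+\delta\,\mathbb E_0\rho_t)\ge-\sum_{t\le t_*}\big(2\delta t^{-2}+C\delta^{3/2}t^{-1/2}\big)\ge-C\delta.$$

For $t>t_*$, treat the two components separately. By (18)–(20), $\mathbb E_1\rho_t\ge-\delta/t^2$ and $\mathbb E_0\rho_t\ge-\Delta/t-C/t^2$. Since $\mathcal E_T\le\delta$,

$$\delta-\delta\,\mathcal G_T\ge\sum_{t\le T}(\mathbb E_1\rho_t+\delta\,\mathbb E_0\rho_t)\ge-C\delta-\delta\Delta\log(T/t_*).$$

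Dividing by $\delta$ and using $T/t_*\le2\delta T$ proves the bound.

The matching inequality in (5) is Theorem 4.2 for $\delta>0$. For $\delta=0$, it is attained by the naive estimator under Neyman allocation. □

### B.4 Proofs of Propositions 5.2 and 5.3

*Proof of Proposition 5.2.* By (19), the variable $E_t=\sqrt t\,(\hat\tau_t-\bar\tau_t-\Psi_t/t)$ tends to zero in $L^2(\mathbb P_0)$. Fix $h>0$, and let $\mathbb P^{h,T}$ be obtained from $\mathbb P_0$ by adding $hv_S/\sqrt T$ to every state.

Up to time $T$, its likelihood ratio with respect to $\mathbb P_0$ has second moment $\exp\{h^2I(f_0,v_S)/T\}$. This is bounded in $T$ by (17). By Cauchy–Schwarz, $\mathbb E^{h,T}|E_t|\to0$ uniformly over $T/2\le t\le T$.

Put $\chi=v_S^\top S^{-1}v_S>0$. Under $\mathbb P^{h,T}$, the martingale part of $\Psi_t$ has mean zero. The term $\partial_{v_S}\log f_0$ has mean $-h\{t\chi+O(1)\}/\sqrt T$. Jensen's inequality gives

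$$t\,\mathbb E^{h,T}(\hat\tau_t-\bar\tau_t)^2\ge h^2\chi^2/2-o(1)\qquad\text{uniformly over }T/2\le t\le T.$$

A supremum over paths is at least an average over paths, and $T^{-a}\sum_{T/2\le t\le T}t^{a-1}$ is bounded away from zero. Both claims follow because $h$ is arbitrary. □

*Proof of Proposition 5.3.* Choose a finite $\delta\ge\sup_T\mathcal E_T$, and draw $\nu\sim\mathcal N(0,I_2)$. In the notation of Appendix B.3, the shifted path is Gaussian with covariance at least $\Sigma+\mathbf v\mathbf v^\top/|v_N|^2$. Its Fisher information along $v_N$ is therefore at most $|v_N|^2$.

By (18), $\mathbb E_\nu[\delta+\mathcal G_T(\nu)]\le\delta+2|v_N|^2$ for every $T$. The integrand is nonnegative, so Fatou's lemma gives $\liminf_T\mathcal G_T(\nu)<\infty$ for almost every $\nu$. □
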